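\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dmatch}{d_{\mathrm{match}}}
\newcommand{\Sstar}{S^\star}
\newcommand{\Mhat}{\widehat M}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dem}{dem}
\DeclareMathOperator{\capa}{cap}

\title{The Limits of Certifying Sensor Movement:\\ A Radius--Margin Tradeoff for D-Optimal Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

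\begin{document}
\maketitle

\begin{abstract}
\noindent
Yin and Schaposnik bound the movement of $m$ D-optimal sensors on an $n$-vertex graph using the distance margin $M(P)$, the least log-determinant loss of a configuration at bottleneck distance more than $P$ from a given optimum. They compute it by enumeration and ask for conservative lower bounds that avoid this. We determine, up to polylogarithmic factors, how good such bounds can be when $m$ is at most the rank of the signal model. For every $\Delta\ge4\log(2m)$, a number between $M(P)-\Delta$ and $M(\alpha P)$ can be computed in polynomial time with $\alpha=O((1+m/\Delta)\log^7n)$. The same task is NP-hard when $\alpha\Delta\le cm$, for an absolute constant $c>0$, although an exact optimum is part of the input. At radius zero the threshold is $\Delta=(1+o(1))\log m$. In particular, even for low-frequency Laplacian projectors, it is NP-hard to distinguish a second-best gap above $(1-\epsilon)\log m$ from an exact tie $n/2$ hops away. Finally, a constant $\alpha$ with any finite $\Delta$ would give a constant-factor approximation to the value of sparsest cut.
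\end{abstract}

\section{Introduction}

A D-optimal placement is expensive to find, and the signal model that it serves keeps changing. Yin and Schaposnik \cite{YS} recently identified a quantity that controls how far the sensors then travel. If every configuration more than $P$ hops from the current optimum is worse by a sufficient margin, a small change of the model keeps all new optima within $P$ hops. Their evaluation of this distance margin visits all $\binom nm$ configurations. They name conservative lower bounds that avoid enumeration as an important next step \cite[Section~9]{YS}.

Consider an operator of mobile air-quality monitors who is handed the exact optimum for today's model and must promise that no unit will travel far tomorrow. The difficult optimization has already been done. If today's optimum wins by a wide margin, one might expect the promise to be easy to justify. We show that this is false in general, and we measure how much the operator must give up.

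A certificate can be conservative in two ways:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Margin loss: it may underestimate the margin by an additive amount $\Delta$.
\item Radius inflation: it may certify the radius $\alpha P$ in place of $P$.
\end{enumerate}
These can be exchanged for one another, and their product must be roughly the number of sensors. Our main findings are as follows.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item {\it Certification without enumeration.} If $m$ is at most the rank of the model and $\Delta\ge4\log(2m)$, inflation $\alpha=O((1+m/\Delta)\log^7n)$ is attainable in polynomial time on every mobility graph (Theorem~\ref{thm:algorithm}).
\item {\it A matching tradeoff.} For general projectors, attaining $\alpha\Delta\le cm$ is NP-hard (Theorem~\ref{thm:hard}). Thus, when $n=m^{O(1)}$, $\alpha=m^a$ and $\Delta=m^b$ with $a,b>0$, the problem is polynomial for $a+b>1$ and NP-hard for $a+b<1$.
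\item {\it A sharp logarithmic threshold.} At radius zero, $\Delta=\log(8m)$ is attainable and $\Delta=(1-\epsilon)\log m$ is NP-hard. The hardness holds for Laplacian models whose support is the mobility graph (Theorem~\ref{thm:laplacian}).
\item {\it Infinite margins remain difficult.} Distinguishing $M(1)=\infty$ from $M(\alpha)=0$ is as hard as approximating sparsest cut within $O(\alpha)$, even when every nonsingular configuration is optimal (Section~\ref{sec:cut}).
\end{enumerate}
Section~\ref{sec:setup} gives the background and Section~\ref{sec:algorithm} the algorithm. Sections~\ref{sec:hard}--\ref{sec:laplacian} prove the lower bounds.

\section{Background and Setup}\label{sec:setup}

We first describe the earlier work on which we draw, and then define the certification problem.

\subsection{Related work}

\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item {\bf Movement stability:} The model and the distance margin come from \cite{YS}. That paper shows on a weighted path that a distant tie lets a sensor cross the graph under an arbitrarily small perturbation. We ask how hard it is to rule out such a tie.

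\item {\bf Determinant maximization:} Finding a D-optimal set is NP-hard \cite{KLQ}, even within an exponential factor \cite{CM,DEFM}, and the factor $e^{m+o(m)}$ is attainable \cite{Nikolov}. Spectral certificates bound the optimal value \cite{KLQ,Xu}. In our problem that value is known, and the question concerns the location of the other nearly optimal sets.

\item {\bf Exchanges and counting:} Hadamard's inequality is the classical way to pass from single swaps to global volume bounds \cite{GOSTZ}, and Proposition~\ref{prop:zero} adapts it. Related exchange inequalities appear in \cite{AV}. The standard and Hadamard bases form a known obstruction to local search \cite{BLPST,BX}; our reduction couples many copies of this pair. We also use interpolation to sum determinants under counting constraints, as in \cite{CDKSV}, and the log-concavity of such sums, which goes back to Stanley \cite{Stanley}.

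\item {\bf Cuts and routing:} We use sparse covers \cite{AP} and congestion approximators \cite{Racke,HHR}. Constant-factor approximation of sparsest cut is NP-hard under the Unique Games Conjecture \cite{CKKRS,KV}. A recent preprint \cite{OpenAI} states this hardness without the conjecture; none of our proofs depends on it.
\end{enumerate}

\subsection{Setup}

Let $G$ be a connected unweighted mobility graph on a set $V$ of $n$ vertices, also called sites, with distance $d$. Let $\Pi\in\R^{n\times n}$ be an orthogonal projector of rank $K$, and let $1\le m\le K<n$. A configuration is an $m$-subset $S\subseteq V$, and $D(S):=\det\Pi_{SS}$. Fix a maximizer $\Sstar$ of $D$. Then $D(\Sstar)>0$, and we put
\[
\loss(S):=\log\frac{D(\Sstar)}{D(S)},\qquad
M(P):=\min\{\loss(S):\dmatch(S,\Sstar)>P\}.
\]
Here $\dmatch(S,\Sstar)$ is the minimum, over bijections between the two sets, of the largest distance between matched sites. An empty minimum is $+\infty$. Logarithms are natural unless a base is shown, and $\norm\cdot$ is the Euclidean or operator norm.

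The use of the margin is the following result \cite[Corollary~3.5]{YS}. Let $\Pi'$ be another rank-$K$ projector and $\rho=\norm{\Pi-\Pi'}$. If
\begin{equation}\label{eq:YS}
\rho\le\frac{D(\Sstar)}4,\qquad \frac{2m\rho}{D(\Sstar)}\le\log2,\qquad M(P)>\frac{6m\rho}{D(\Sstar)},
\end{equation}
then every maximizer for $\Pi'$ lies within distance $P$ of $\Sstar$.

\begin{definition}[Conservative certificate]
An instance consists of $G$, a rational projector $\Pi$, an integer $P\ge0$, and a configuration $\Sstar$ that is promised to be a maximizer. For $\alpha\ge1$ and $0\le\Delta<\infty$, an \emph{$(\alpha,\Delta)$-certificate} is a number $\Mhat\in[0,\infty]$ with
\[
M(P)-\Delta\le\Mhat\le M(\alpha P).
\]
It is represented by the rational number $e^{-\Mhat}$.
\end{definition}

We use four published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Sparse covers} \cite{AP}. For $P\ge1$ one can compute in polynomial time sets $C(x)$, $x\in V$, such that $C(x)$ contains the ball of radius $P$ about $x$, has diameter $O(P\log n)$, and each vertex lies in $O(\log n)$ of the distinct sets.
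\item \emph{Congestion approximators} \cite{HHR}; see \cite{LRW} for this formulation. Given a connected graph on $k$ nodes, one can compute in polynomial time proper nonempty node sets $\mathcal N_i$ with the following property. Every zero-sum demand vector $b$ with $\abs{b(\mathcal N_i)}\le\abs{\partial\mathcal N_i}$ for all $i$ can be routed with $O(\log^3k)$ flow on each edge. Here $\partial$ is the edge boundary.
\item \emph{Stability} \cite[Section~2]{Wagner}. Call a real polynomial stable if it is identically zero or has no zero with all variables in the open upper half-plane. If the matrices $A_i$ are positive semidefinite, then $\det(\sum z_iA_i)$ is stable. Stability survives differentiation, substitution of real values, and positive scaling or identification of variables.
\item \emph{Gap exact cover} \cite{Petrank}. There are constants $\Lambda\in\mathbb N$ and $\epsilon_0>0$ for which the following is NP-hard. Given triples on an $r$-element set, with each element in at most $\Lambda$ triples, distinguish the \emph{coverable} case, where some triples partition the set, from the \emph{uncoverable} case, where every family of disjoint triples misses at least $\epsilon_0r$ elements.
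\end{enumerate}

\section{Certifying Movement Without Enumeration}\label{sec:algorithm}

For $A\subseteq V$ define the imbalance $b_S(A):=\abs{S\cap A}-\abs{\Sstar\cap A}$. The argument has three steps. Lemma~\ref{lem:hall} replaces the matching condition by polynomially many bounds on imbalances. Lemma~\ref{lem:swap} treats the imbalances that must vanish, and Lemma~\ref{lem:count} treats the others.

\begin{lemma}[Few counting constraints]\label{lem:hall}
For $P\ge1$ one can compute in polynomial time a partition $\mathcal B$ of $V$, sets $A_i\subseteq V$, and integers $c_i\ge1$ such that for every configuration $S$ and every $\beta\ge1$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\dmatch(S,\Sstar)\le P$, then $b_S(B)=0$ for all $B\in\mathcal B$ and $\abs{b_S(A_i)}\le c_i$ for all $i$.
\item If $b_S(B)=0$ for all $B\in\mathcal B$ and $\abs{b_S(A_i)}\le\beta c_i$ for all $i$, then $\dmatch(S,\Sstar)=O(\beta P\log^6n)$.
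\end{enumerate}
\end{lemma}

\begin{proof}
Take the sets of (F1), which we call clusters. They have diameter at most $R=O(P\log n)$ and overlap at most $\nu=O(\log n)$. Form a bipartite graph $\Gamma$ whose nodes are the distinct clusters and the sensors $q\in\Sstar$, with $q$ joined to each cluster containing it. For a node set $\mathcal N$ put $A(\mathcal N):=\{x\in V:C(x)\in\mathcal N\}$. Let $\mathcal B$ consist of the sets $A(\mathcal N)$ for the components $\mathcal N$ of $\Gamma$. Apply (F2) in each component, and set $A_i=A(\mathcal N_i)$ and $c_i=\abs{\partial\mathcal N_i}$.

For (a), suppose $q$ is matched to $x$ with $d(q,x)\le P$. Then $q\in C(q)\cap C(x)$. If these clusters differ, send one unit along $C(q)\to q\to C(x)$. No edge is used twice, and the net flow into $\mathcal N$ is $b_S(A(\mathcal N))$. Hence $\abs{b_S(A(\mathcal N))}\le\abs{\partial\mathcal N}$ for every $\mathcal N$.

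Under the hypotheses of (b), (F2) gives $b_S(A(\mathcal N))\le\beta\gamma\abs{\partial\mathcal N}$ for every $\mathcal N$, where $\gamma=O(\log^3n)$. Fix a nonempty $X\subseteq S$ and let
\[
f(t):=\abs X-\abs{\{q\in\Sstar:d(q,X)\le t\}}.
\]
Let $\mathcal N_t$ contain the sensors within distance $t$ of $X$ and the clusters having a vertex within that distance. The set $A(\mathcal N_t)$ contains $X$ and lies within distance $t+R$ of $X$, so $b_S(A(\mathcal N_t))\ge f(t+R)$. Every edge of $\partial\mathcal N_t$ ends at a sensor with $t<d(q,X)\le t+R$. With $\kappa=\beta\gamma\nu$ we obtain
\[
f(t+R)\le\kappa\bigl(f(t)-f(t+R)\bigr),\qquad\text{so}\qquad f(t+R)\le\frac{\kappa}{\kappa+1}f(t).
\]
Since $f(0)\le m$ and $f$ is integer-valued, $f(t)\le0$ at $t=R\lceil(\kappa+1)\log(2m)\rceil=O(\beta P\log^6n)$. This holds for every $X$, so Hall's theorem gives a matching of that radius.
\end{proof}

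Write $\Pi_{xy}=\langle u_x,u_y\rangle$ with $u_x\in\R^K$. Let $\mathcal E$ be the span of $(u_q)_{q\in\Sstar}$, and let $(u_q^*)$ be the dual basis of $\mathcal E$. Decompose
\[
u_x=\sum_{q\in\Sstar}z_{xq}u_q+w_x,\qquad z_{xq}=\langle u_x,u_q^*\rangle,\qquad w_x\perp\mathcal E.
\]
The squared distance from $u_x$ to the span of $(u_{q'})_{q'\in\Sstar-q}$ is $z_{xq}^2/\norm{u_q^*}^2+\norm{w_x}^2$. Therefore, for $x\notin\Sstar$,
\begin{equation}\label{eq:swap}
D(\Sstar-q+x)/D(\Sstar)=z_{xq}^2+\norm{w_x}^2\norm{u_q^*}^2.
\end{equation}

\begin{lemma}[Single swaps control imbalance]\label{lem:swap}
Let $\mathcal B$ be a partition of $V$ and let $\theta\ge0$. Suppose that the ratio \eqref{eq:swap} is at most $\theta^2$ whenever $x$ and $q$ lie in different parts. If $b_S(B)\ne0$ for some $B\in\mathcal B$, then $D(S)\le4m^4\theta^2D(\Sstar)$.
\end{lemma}

\begin{proof}
Put $\omega_T=\bigwedge_{x\in T}u_x$ and $v_*=D(\Sstar)^{1/2}$. Then $\norm{\omega_S}^2=D(S)$, and by optimality every wedge of $m$ of the vectors $u_x$ has norm at most $v_*$.

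For $x\in V$ and $q\in\Sstar$ in different parts, both $\abs{z_{xq}}$ and $\norm{w_x}\norm{u_q^*}$ are at most $\theta$; for $x\in\Sstar$ they vanish. At least two parts have nonzero imbalance. We may therefore choose such a part $B$ that avoids a fixed maximizer of $\norm{w_x}$. It follows that
\begin{equation}\label{eq:residual}
\norm{w_x}\norm{u_q^*}\le\theta\quad\text{whenever $x\in B$ or $q\in B$}.
\end{equation}

Suppose first that $b_S(B)>0$. By counting dimensions, there are coefficients $(a_x)_{x\in S\cap B}$ with $\max\abs{a_x}=a_{x_1}=1$ and $\sum_xa_xz_{xq}=0$ for all $q\in\Sstar\cap B$. With $T=S-x_1$,
\[
\pm\omega_S=\sum_{q\in\Sstar\setminus B}\Bigl(\sum_xa_xz_{xq}\Bigr)u_q\wedge\omega_T+\sum_xa_x\,w_x\wedge\omega_T.
\]
The first sum has norm at most $m^2\theta v_*$. Choose a unit vector $e\in\mathcal E$ orthogonal to the $m-1$ vectors indexed by $T$. Expanding $e=\sum_q\langle e,u_q^*\rangle u_q$ gives $\norm{\omega_T}=\norm{e\wedge\omega_T}\le v_*\sum_q\norm{u_q^*}$. By \eqref{eq:residual}, the second sum also has norm at most $m^2\theta v_*$.

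Suppose now that $b_S(B)<0$. There is a vector $y=\sum_{q\in\Sstar\cap B}a_qu_q^*$, with $\max\abs{a_q}=a_{q_1}=1$, that is orthogonal to $u_x$ for all $x\in S\cap B$. Thus $\abs{\langle y,u_x\rangle}\le m\theta$ for all $x\in S$. Let $\iota_y$ denote contraction with $y$, and put $\Omega=u_{q_1}\wedge\omega_S$. Then
\[
\omega_S=u_{q_1}\wedge\iota_y\omega_S+\iota_y\Omega,
\]
and the first term has norm at most $m^2\theta v_*$. If $\Omega\ne0$, its $m+1$ factors span a space containing a unit vector $e\perp\mathcal E$. Hence $\norm\Omega=\norm{\iota_e\Omega}\le v_*\sum_{x\in S}\norm{w_x}$. By \eqref{eq:residual}, $\norm{\iota_y\Omega}\le\norm y\norm\Omega\le m^2\theta v_*$.

In both cases $\norm{\omega_S}\le2m^2\theta v_*$.
\end{proof}

A plain sum of determinants can exceed its largest term by an exponential factor. We avoid this by discounting each replaced sensor.

\begin{lemma}[Discounted counting]\label{lem:count}
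Given $A\subseteq V$ and integers $c,\beta\ge1$, one can compute in polynomial time a number $\mu\in\R\cup\{\infty\}$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $S$ with $\abs{b_S(A)}>\beta c$ has $\loss(S)\ge\mu$.
\item If every $S$ with $\abs{b_S(A)}=c+1$ has $\loss(S)\ge M\ge2$, then $\mu\ge\beta M/4-2m\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $j$ define
\[
p_j:=\sum_{S:\,b_S(A)=j}n^{-2\abs{S\setminus\Sstar}}e^{-\loss(S)},\qquad
\mu:=\min_{\abs j>\beta c}\log(1/p_j)-2m\log n.
\]
Part (a) follows because every discount is at least $n^{-2m}$.

The polynomial $\sum_SD(S)\prod_{x\in S}\zeta_x$ is the coefficient of $t^{n-m}$ in $\det(tI+\operatorname{diag}(\zeta)\Pi)$. Substitute $\zeta_x=z^{\one_A(x)}$ for $x\in\Sstar$ and $\zeta_x=n^{-2}z^{\one_A(x)}$ otherwise. The result is $D(\Sstar)\sum_jp_jz^{j+\abs{\Sstar\cap A}}$. It has degree at most $m$, so interpolation computes all $p_j$ exactly.

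The same multivariate polynomial is the coefficient of $t^{K-m}$ in $\det(tI+\sum_x\zeta_xu_xu_x^\top)$. By (F3), our polynomial in $z$ has only real roots. Its coefficients are nonnegative, so $(p_j)$ is log-concave and has no internal zeros. Under the hypothesis of (b),
\[
p_{\pm(c+1)}\le e^{-M}\sum_k\binom mk\binom{n-m}kn^{-2k}\le e^{1-M}\le e^{-M/2}.
\]
Since $p_0\ge1$, log-concavity gives $p_j\le e^{-M\abs j/(2c+2)}\le e^{-\beta M/4}$ for $\abs j>\beta c$.
\end{proof}

\begin{proposition}[Radius zero]\label{prop:zero}
If every single swap has loss at least $\log(8m)$, then $M(0)$ is the least loss of a single swap. Consequently, for $P=0$, a $(1,\log(8m))$-certificate can be computed in polynomial time.
\end{proposition}

\begin{proof}
Suppose all ratios \eqref{eq:swap} are at most $\theta^2$, where $\theta>0$ and $\theta^2\le1/(8m)$. Let $S$ replace $k\ge2$ sensors. With $x,x'\in S\setminus\Sstar$ and $q,q'\in\Sstar\setminus S$, set $Z=(z_{xq})$, $W=(\langle w_x,w_{x'}\rangle)$ and $Y=(\langle u_q^*,u_{q'}^*\rangle)$. Project orthogonally to the vectors indexed by $S\cap\Sstar$. The removed vectors then have Gram matrix $Y^{-1}$, and the added vectors have Gram matrix $W+ZY^{-1}Z^\top$. Thus, for every $s>0$,
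\[
\frac{D(S)}{D(\Sstar)}=\det Y\,\det(W+ZY^{-1}Z^\top)=\det\begin{pmatrix}sW&Z\\-Z^\top&Y/s\end{pmatrix}.
\]
For $s=\max_q\norm{u_q^*}^2/\theta$, all entries have modulus at most $\theta$. Hadamard's inequality bounds the ratio by $(2k\theta^2)^k\le2k\,4^{1-k}\theta^2\le\theta^2$. This proves the first claim. The algorithm outputs the least single-swap loss if it is at least $\log(8m)$, and outputs $0$ otherwise.
\end{proof}

\begin{theorem}[Polynomial-time certificate]\label{thm:algorithm}
Assume $m\le K$. For every $\Delta\ge4\log(2m)$, an $(\alpha,\Delta)$-certificate with
\[
\alpha=O\bigl((1+m/\Delta)\log^7n\bigr)
\]
can be computed in polynomial time.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:zero} we may assume $P\ge1$. Apply Lemma~\ref{lem:hall} and set $\beta=\lceil4+8m\log n/\Delta\rceil$. Let $\theta^2$ be the largest ratio \eqref{eq:swap} across parts of $\mathcal B$, or zero if there is none. Put $\mu_0=-\log(4m^4\theta^2)$. For $i\ge1$ let $\mu_i$ be given by Lemma~\ref{lem:count} for $(A_i,c_i,\beta)$. Output $\Mhat=\max\{0,\min_{i\ge0}\mu_i\}$.

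For a suitable $\alpha=O(\beta\log^6n)$, every configuration farther than $\alpha P$ violates a hypothesis of Lemma~\ref{lem:hall}(b). By Lemmas~\ref{lem:swap} and~\ref{lem:count}(a), its loss is at least some $\mu_i$. Hence $\Mhat\le M(\alpha P)$.

For the other inequality we may assume $M(P)>\Delta$, so that $M(P)>2$. By Lemma~\ref{lem:hall}(a), all swaps across parts and all $S$ with $\abs{b_S(A_i)}=c_i+1$ have loss at least $M(P)$. Thus $\mu_0\ge M(P)-\log(4m^4)\ge M(P)-\Delta$. For $i\ge1$, we have $\mu_i\ge\beta M(P)/4-2m\log n\ge M(P)$.
\end{proof}

\section{Why Margin and Radius Must Be Traded}\label{sec:hard}

We build a model with $m=K$ from blocks that each have two good placements. Weak couplings make a choice of placements tie with $\Sstar$ when it encodes an exact cover. All other configurations will be much worse. The mobility graph is added last.

\subsection{Coupled Hadamard blocks}

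Take triples $T_1,\dots,T_t$ as in (F4). For a state $\sigma=(\sigma_0,\dots,\sigma_t)\in\{0,1\}^{t+1}$ and an element $e$, put
\[
s_e(\sigma):=\sum_{i:\,e\in T_i}\sigma_i-\sigma_0,\qquad v(\sigma):=\abs{\{e:s_e(\sigma)\ne0\}}.
\]
In the coverable case some state has $\sigma_0=1$ and $v(\sigma)=0$. In the uncoverable case,
\begin{equation}\label{eq:violations}
v(\sigma)\ge\frac3\Lambda\sum_{i\ge1}\sigma_i\ \text{ if }\sigma_0=0,\qquad
v(\sigma)\ge\frac{\epsilon_0r}{3\Lambda+1}\ \text{ if }\sigma_0=1.
\end{equation}
The first bound counts covered elements. For the second, discard the chosen triples containing an element with $s_e\ne0$. The remaining triples are disjoint and miss at most $(3\Lambda+1)v(\sigma)$ elements.

Let $N\ge16$ be a power of four and let $\xi\in(0,1/25]$ be rational. Take blocks of coordinates of sizes $N_1=\dots=N_t=N$ and $N_0$, where $N_0$ is the power of four in $[rN,4rN)$. Their total size $h$ satisfies
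\begin{equation}\label{eq:size}
h\le(4+\Lambda)rN\le(4+\Lambda)N_0.
\end{equation}
Let $H$ be the direct sum of the normalized Sylvester--Hadamard matrices of these sizes. It is rational, symmetric and orthogonal, with entries $\pm N_i^{-1/2}$ in block $i$.

For each element $e$ and each sign $\pm$, form $N/8$ cells. A cell for $e$ consists of one coordinate from block $0$ and one from every block $i$ with $e\in T_i$. All cells can be chosen disjoint, since they use $rN/4$ coordinates of block $0$ and $3N/4$ of each other block. Let $E$ be the matrix that equals $\pm\one a^\top$ on each cell and vanishes elsewhere, where $a$ is $-1$ at the coordinate from block $0$ and $1$ at the others. Then $\norm E\le\Lambda+1$. Define
\[
\eta:=\frac{\xi}{\Lambda+1},\qquad Z:=H(I+\eta E),\qquad U:=\begin{pmatrix}I_h\\Z\end{pmatrix},
\]
so that $\norm{Z-H}\le\xi$.

Each coordinate has an \emph{old site} in the upper half of $U$ and a \emph{new site} in the lower half. The projector onto the columns of $U$ is rational, and on $h$-sets its objective $D(S)$ is proportional to the square of $\vol(S):=\abs{\det U_S}$. Let $X_\sigma$ be the union of the blocks with $\sigma_i=1$. The \emph{pure} configuration $S_\sigma$ uses the new sites on $X_\sigma$ and the old sites elsewhere. The reference $\Sstar$ is the set of old sites, which corresponds to $\sigma=0$.

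Since $Z_{XX}=H_{XX}(I+\eta E)_{XX}$ for $X=X_\sigma$, and each cell contributes a factor $1\pm\eta s_e(\sigma)$, we have
\begin{equation}\label{eq:pure}
\vol(S_\sigma)=\prod_e\bigl(1-\eta^2s_e(\sigma)^2\bigr)^{N/8}\le e^{-N\eta^2v(\sigma)/8}.
\end{equation}

\begin{lemma}[Rounding to a pure configuration]\label{lem:round}
Put $\vartheta=N^{-1/2}+2\xi$. For every configuration $S$ that is not pure, there is a state $\sigma$ such that, with $k=\abs{S\setminus S_\sigma}$,
\[
\vol(S)\le\vol(S_\sigma)\min\{4/5,\sqrt k\,\vartheta\}^k.
\]
If $\vartheta\le1/3$, then $\vol(S)\le\vartheta$.
\end{lemma}

\begin{proof}
The two pure placements in block $i$ are complementary subsets of its $2N_i$ sites. Choose $\sigma_i$ so that $S$ adds $a_i$ sites to $S_\sigma$ and removes $b_i$ sites in that block, with $a_i+b_i\le N_i$. Then $\sum a_i=\sum b_i=k$.

Let $J$ be the coordinate projector onto $X_\sigma$. The rows of $U$ in $S_\sigma$ and in its complement form, respectively,
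\[
Q_1=JZ+(I-J),\qquad Q_2=J+(I-J)Z.
\]
The matrix $Q_1$ is within $\xi$ of the orthogonal matrix $JH+I-J$. Also $Q_2-HQ_1=(I-J-HJ)(Z-H)$, and the first factor is orthogonal. Hence $Y=Q_2Q_1^{-1}$ satisfies $\norm{Y-H}\le\xi/(1-\xi)\le2\xi$.

The ratio $\vol(S)/\vol(S_\sigma)$ equals $\abs{\det Y'}$, where $Y'$ is the $k\times k$ submatrix of $Y$ with the added sites as rows and the removed sites as columns. The corresponding submatrix of $H$ has squared Frobenius norm
\[
\sum_i\frac{a_ib_i}{N_i}\le\min\{k/2,\ k^2/N\},
\]
because $a_ib_i\le N_i(a_i+b_i)/4$. The arithmetic--geometric mean inequality for the squared singular values gives
\[
\abs{\det Y'}^{1/k}\le\frac{\norm{Y'}_F}{\sqrt k}\le\sqrt{\min\{1/2,k/N\}}+2\xi\le\min\{4/5,\sqrt k\,\vartheta\}.
\]
For the last claim use $\vol(S_\sigma)\le1$. The case $k=1$ is immediate. For $k\ge2$ the bound is at most $k\vartheta^2(4/5)^{k-2}\le3\vartheta^2\le\vartheta$.
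\end{proof}

\begin{proposition}[A tie or a large loss]\label{prop:gap}
The reference $\Sstar$ is always a maximizer. In the coverable case, another maximizer contains all $N_0$ new sites of block $0$. There are two choices of parameters, each giving a polynomial-time construction:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $N=16$ and $\xi=1/25$, the uncoverable case has $\loss(S)\ge c_*\abs{S\setminus\Sstar}$ for all $S$, where $c_*>0$ is an absolute constant.
\item For each fixed $\epsilon\in(0,1)$, one can arrange that $-2\log(4\vartheta)>(1-\epsilon)\log(2h)$, and that the uncoverable case has $\vol(S)\le\vartheta$ for all $S\ne\Sstar$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two assertions follow from \eqref{eq:pure} and Lemma~\ref{lem:round}.

For (a), take $\sigma$ and $k$ from Lemma~\ref{lem:round}, with $k=0$ if $S$ is pure. Then $\loss(S)\ge2k\log(5/4)+4\eta^2v(\sigma)$. By \eqref{eq:violations} and \eqref{eq:size}, $\abs{X_\sigma}=O(v(\sigma))$. Finally, $\abs{S\setminus\Sstar}\le k+\abs{X_\sigma}$.

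For (b), let $N$ be the least power of four exceeding both $r^{2/\epsilon}$ and a sufficiently large constant depending on $\epsilon$. Put $\xi=(\log_2N)/\sqrt N$. Then $-2\log(4\vartheta)=\log N-O(\log\log N)$, whereas $\log(2h)\le(1+\epsilon/2)\log N+O(1)$. This gives the stated inequality, and in particular $\vartheta<1/4$. In the uncoverable case every $\sigma\ne0$ has $v(\sigma)\ge1$, so \eqref{eq:pure} gives $\vol(S_\sigma)\le e^{-\Omega(\log^2N)}\le\vartheta$. Lemma~\ref{lem:round} covers the other configurations.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}[Hardness of certification]\label{thm:hard}
The following problems are NP-hard for instances with $m=K$ and a given maximizer.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Distinguish $M(1)>cm/\alpha$ from $M(\alpha)=0$. Here $c>0$ is an absolute constant, and $\alpha=\alpha(m)\ge1$ is any polynomially bounded, polynomial-time computable integer function.
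\item For fixed $\epsilon\in(0,1)$, distinguish $M(0)>(1-\epsilon)\log m$ from the case where $M(P)=0$ for every $P$ smaller than the diameter of $G$. The diameter may be required to exceed any fixed polynomial in $m$.
\end{enumerate}
Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $(\alpha,\Delta)$-certificates with $\alpha$ as in (a) and $\alpha\Delta\le cm$, or with $\Delta\le(1-\epsilon)\log m$.
\end{theorem}

\begin{proof}
Enlarge the projector by a direct sum with $I_h$ and with the $\ell\times\ell$ zero matrix, where $\ell\ge1$ is chosen below. Call the added sites pinned and empty, respectively. Now $m=K=2h$. A nonsingular configuration contains all pinned sites and no empty site, and its loss is the same as before. We add the pinned sites to $\Sstar$.

Arrange the sites in layers $0,\dots,\ell+1$. Layer $\ell+1$ holds the new sites. Each of the layers $1,\dots,\ell$ holds one empty site and $w$ pinned sites. All remaining sites lie in layer $0$. Join two sites when their layer indices differ by at most one. The diameter is $\ell+1$.

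For (a), use Proposition~\ref{prop:gap}(a), with $\ell=\alpha(2h)$ and $w=\lfloor(N_0-1)/\ell\rfloor$. In the coverable case, a maximizer has at least $N_0$ sites in the last layer. Only $\ell w<N_0$ sensors of $\Sstar$ lie within distance $\ell$ of that layer, so $M(\ell)=0$.

In the uncoverable case, let a nonsingular $S$ replace $k\le w$ sensors. Choose $k$ disjoint paths from the removed sites to the added sites, each using one pinned site in every middle layer. Shifting the sensors one step along these paths shows that $\dmatch(S,\Sstar)\le1$. Therefore
\[
M(1)\ge c_*(w+1)\ge\frac{c_*N_0}{\ell}\ge\frac{c_*m}{2(4+\Lambda)\alpha}.
\]

For (b), use Proposition~\ref{prop:gap}(b), with $w=0$ and $\ell$ any fixed polynomial in $m$. The uncoverable case has $M(0)\ge-2\log\vartheta>(1-\epsilon)\log m$. In the coverable case, a maximizer contains a site at distance $\ell+1$ from all of $\Sstar$.

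Finally, take $P=1$ in (a) and $P=0$ in (b). A certificate with the stated parameters is positive in the uncoverable case and zero in the coverable case.
\end{proof}

The obstruction also applies to methods that bound the actual movement without using a margin.

\begin{corollary}[No movement or maximal movement]
Given $G$, two rank-$m$ projectors $\Pi,\Pi'$, and a maximizer $\Sstar$ for $\Pi$, it is NP-hard to distinguish the following cases: \eqref{eq:YS} holds with $P=0$, so no sensor moves; or every maximizer for $\Pi'$ is at distance $\operatorname{diam}G$ from $\Sstar$.
\end{corollary}

\begin{proof}
In the construction for Theorem~\ref{thm:hard}(b), obtain $\Pi'$ by replacing $Z$ with $Z'=(1+8^{-m})Z$. Every unit vector $(y,Z'y)$ is within $\norm{Z-Z'}$ of $(y,Zy)$, and the two ranks agree. Hence $\rho\le\norm{Z-Z'}\le2\cdot8^{-m}$. By Cauchy--Binet the values $D(S)$ sum to one. At most $2^m$ of them are nonzero, so $D(\Sstar)\ge2^{-m}$. Thus \eqref{eq:YS} holds in the uncoverable case.

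The perturbation multiplies $\vol(S)$ by $(1+8^{-m})^{\abs{S\setminus\Sstar}}$. In the coverable case, $\Sstar$ therefore ceases to be optimal. Every other nonsingular configuration meets the last layer.
\end{proof}

\section{Infinite Margins and Sparsest Cut}\label{sec:cut}

Theorem~\ref{thm:algorithm} inflates the radius even when $\Delta$ is very large. We now locate a reason for this in the matching distance itself.

Consider a connected supply multigraph and a nonempty demand multigraph on the same nodes. Let $\capa(A)$ and $\dem(A)$ count their edges leaving a proper nonempty node set $A$. Put $\kappa=\max_A\dem(A)/\capa(A)$, the reciprocal of the sparsest cut value.

\begin{theorem}[Reduction from sparsest cut]\label{thm:cut}
For an integer $\alpha\ge1$ one can construct, in time polynomial in $\alpha$ and the two multigraphs, an instance with $m=K$ in which every nonsingular configuration is optimal and
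\[
\kappa\le1\ \Longrightarrow\ M(1)=\infty,\qquad \kappa>\alpha\ \Longrightarrow\ M(\alpha)=0.
\]
\end{theorem}

\begin{proof}
The projector is block diagonal. Replace each supply edge $uv$ by a path of $\alpha$ pinned sites, each with block $(1)$, and attach the ends of this path at $u$ and $v$. For each demand edge $uv$ create two blocks $\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, each having one site at $u$ and one at $v$. At each node, join its sites and the attached path ends into a clique.

The nonsingular configurations contain all pinned sites and one site from each other block, and they have equal determinants. For each demand $uv$, let $\Sstar$ use the site at $u$ in the first block and the site at $v$ in the second.

Suppose $\kappa\le1$ and let $S$ be nonsingular. The net number of sensors entering a node set $A$ has modulus at most $\dem(A)\le\capa(A)$. By the integral max-flow min-cut theorem, the net changes can be routed on edge-disjoint supply paths. Match vacated and newly occupied sites at the same node as far as possible. Then shift the sensors one step along each routed path. This gives $\dmatch(S,\Sstar)\le1$, so $M(1)=\infty$.

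Suppose $\dem(A)>\alpha\capa(A)$. For each demand crossing $A$, move its outside sensor into $A$, and call the resulting maximizer $S$. Let $Y$ contain the sites at nodes of $A$ and on supply edges inside $A$. Then $b_S(Y)=\dem(A)$. The only sites outside $Y$ within distance $\alpha$ of $Y$ lie on the crossing paths, which have $\alpha\capa(A)$ sites. Thus $S\cap Y$ violates Hall's condition at radius $\alpha$, and $M(\alpha)=0$.
\end{proof}

\begin{corollary}[Constant radius inflation]
Fix an integer $\alpha\ge1$. Suppose that $(\alpha,\Delta)$-certificates can be computed in polynomial time, where $\Delta$ is any finite function of the instance. Then the value of sparsest cut with rational capacities and demands can be approximated within $O(\alpha)$ in polynomial time. This implies $\mathrm P=\mathrm{NP}$ under the Unique Games Conjecture. For $\alpha=1$, the supposition implies $\mathrm P=\mathrm{NP}$ unconditionally.
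\end{corollary}

\begin{proof}
A certificate at $P=1$ distinguishes the cases of Theorem~\ref{thm:cut}. For $\alpha=1$ it decides whether $\kappa\le1$. After replicating edges to set the threshold, this solves sparsest cut with polynomially bounded integer weights, which is NP-hard \cite[Claim~4.2]{GTW}.

Now consider rational weights on $k$ nodes, with connected supply graph. For each positive demand value $\delta$, delete the demands above $\delta$ and truncate the capacities at $k^2\delta$. Round demands down and capacities up to multiples of $\delta/(4\alpha k^2)$. This gives multigraphs of polynomial size and preserves the condition $\kappa\le1$.

Suppose instead that $\dem(A)>2\alpha\capa(A)$, and let $\delta$ be the largest demand crossing $A$. The rounding lowers $\dem(A)$ and raises $\capa(A)$ by at most $\dem(A)/(4\alpha)$ each. That rounded instance has $\kappa>\alpha$. We can therefore distinguish $\kappa\le1$ from $\kappa>2\alpha$, and rescaling the demands by powers of two gives the approximation. The conditional statement follows from \cite{CKKRS,KV}.
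\end{proof}

\section{Extension to Laplacian Projectors}\label{sec:laplacian}

In the graph-signal setting of \cite{YS}, the projector comes from a weighted Laplacian on the mobility graph. We realize the logarithmic lower bound in that setting. We first add the constant signal, then move one site to the end of a path, and finally construct the weights.

\begin{theorem}[Laplacian hardness]\label{thm:laplacian}
Fix $\epsilon\in(0,1)$. It is NP-hard to distinguish $M(0)>(1-\epsilon)\log m$ from the case where $M(P)=0$ for all $P<n/2$, even under the following restrictions. The graph $G$ is a clique with a pendant path, $m=K$, and $\Pi$ projects onto the first $K$ eigenvectors of a given Laplacian with positive rational weights on $G$ and $\lambda_K<\lambda_{K+1}$.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:gap}(b). Add $h$ anchor sites by passing to
\[
U_1=\begin{pmatrix}U&h^{-1}\one\one^\top\\0&I_h\end{pmatrix},\qquad m=K=2h.
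\]
The column space contains $\one$. A configuration containing all anchors keeps its former volume; call it pure if its other sites are pure. A configuration missing two anchors has two equal columns and is singular. If it misses exactly one anchor and has other sites $T$, its volume is
\[
h^{-1}\abs{\det(U_T\ \ \one)}\le h^{-1}\sum_{x\in T}\vol(T-x)\le h^{-1}(1+h\vartheta)\le2\vartheta.
\]
Here at most one set $T-x$ is pure, since distinct pure configurations never differ by a single swap. Thus every configuration that is not pure has volume at most $2\vartheta$.

Let $o$ be a new site of block $0$, and let $V_c$ be the set of the other $\ell=3h-1$ sites. Add sites $p_1,\dots,p_{\ell-1}$ and put $p_\ell=o$, so that $n=2\ell$. Let $G$ consist of the clique on $V_c\cup\{p_1\}$ and the path $p_1\cdots p_\ell$. Set
\[
t_j=\frac{2\ell+j}{\ell^2}\quad(1\le j<\ell),\qquad t_\ell=1.
\]
For $j<\ell$ we have $2/\ell<t_j<3/\ell\le\vartheta$. Give $p_j$ the row $(1-t_j)\bar u+t_ju_o$, where $u_o$ is the row of $U_1$ at $o$ and $\bar u$ is its average row over $V_c$. Let $\mathcal W$ be the resulting column space. It still contains $\one$.

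Consider a configuration that uses added path sites. If it uses exactly one, expand that row by multilinearity. At most one term of the average $\bar u$ gives a pure configuration, so the volume is at most $1/\ell+2\vartheta+t_j\le4\vartheta$. If it uses exactly two, the volume is at most $\abs{t_i-t_j}\le\vartheta$. If it uses more, the rows are dependent. Hence the old sites together with the anchors form a maximizer $\Sstar\subseteq V_c$. In the uncoverable case, $M(0)\ge-2\log(4\vartheta)>(1-\epsilon)\log m$. In the coverable case, a maximizer contains $o$, whose distance from $V_c$ is $n/2$.

It remains to realize $\mathcal W$. We use the partial-sum weights from the path construction in \cite[Theorem~4.5]{YS}. Put $\bar t=n^{-1}\sum_jt_j$, so that $\bar t<2/\ell<t_1$, and put $a=\bar t/t_1$. Let $\phi=-\bar t$ on $V_c$ and $\phi(p_j)=t_j-\bar t>0$. Define $L_0$ by the positive weights
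\[
\frac{1-a}{\ell}\ \text{ inside }V_c,\qquad a\ \text{ between }V_c\text{ and }p_1,\qquad
\frac{\sum_{i>j}\phi(p_i)}{t_{j+1}-t_j}\ \text{ on }p_jp_{j+1}.
\]
Substitution gives $L_0\phi=\phi$ away from $p_1$. The equation holds at $p_1$ too, because both sides sum to zero. Every zero-sum vector supported on $V_c$ also has eigenvalue $1$.

The orthogonal complement of these zero-sum vectors consists of the vectors constant on $V_c$. There $L_0$ acts as a symmetric tridiagonal matrix with negative entries next to the diagonal. Since $\phi$ has exactly one sign change, the oscillation theorem for Jacobi matrices \cite{GK} shows that $1$ is the second smallest eigenvalue of this matrix and is simple. Thus $L_0$ has no eigenvalue in $(0,1)$, and its eigenspaces for $0$ and $1$ span the $(\ell+1)$-dimensional space
\[
\mathcal F=\{f:f(p_j)=(1-t_j)\bar f+t_jf(o)\text{ for all }j\}\supseteq\mathcal W,
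\]
where $\bar f$ is the average of $f$ on $V_c$.

Let $Q$ be the orthogonal projector onto the vectors that are supported on the clique and orthogonal to $\mathcal W$. Then $Qf=0$ exactly when $f$ agrees on the clique with an element of $\mathcal W$. Since $t_1\ne0$, an element of $\mathcal F$ is determined by its values on the clique. Hence $\mathcal F\cap\ker Q=\mathcal W$.

Set $L=L_0+\tau Q$ with $\tau=\frac12\min\{a,(1-a)/\ell\}$. As $Q\one=0$ and $\abs{Q_{xy}}\le1$, this is a Laplacian with positive rational weights on $G$, computable in polynomial time. For $f\perp\one$ we have $f^\top Lf\ge\norm f^2$, with equality exactly when $f\in\mathcal W$. Therefore $\lambda_K(L)=1<\lambda_{K+1}(L)$, and the first $K$ eigenvectors span $\mathcal W$.
\end{proof}

\section{Conclusions}

We studied how far the certificate of \cite{YS} can be freed from enumeration when $m\le K$ and an optimum is known. Assuming $\mathrm P\ne\mathrm{NP}$, the findings are:
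\begin{itemize}
\item For $4\log(2m)\le\Delta\le m$, the best polynomial-time radius inflation is $m/\Delta$, up to factors polylogarithmic in $n$.
\item The best polynomial-time additive error for a conservative estimate of the second-best gap is $(1+o(1))\log m$, also for Laplacian models.
\item No finite margin loss allows the radius to be kept exact. Under the Unique Games Conjecture, no finite loss allows constant inflation.
\end{itemize}

These are worst-case statements, and we have not optimized the power of $\log n$. For positive radii, our bounds leave the coefficient of the unavoidable $\log m$ loss between $1$ and $4$. The Laplacian realization covers only the logarithmic lower bound, uses a dense graph, and has no uniform eigengap. It remains open whether bounded degree together with a uniform eigengap allows substantially better certificates.

\end{document}
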